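# Estimate sequence algorithms with line search can find stationary points more slowly than steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds on the gradient norm are established for two algorithms that combine Nesterov's estimate sequence with a line search. The first is Zhang's nonmonotone approximate sequence algorithm. For functions with Lipschitz gradients and a bounded level set, it is shown to reach gradient norm $\varepsilon$ in $O(\varepsilon^{-3})$ iterations, compared with $O(\varepsilon^{-2})$ for its monotone counterpart. If the Armijo parameter is at most $1/30$, the order $\varepsilon^{-3}$ is attained in high dimension with steepest descent directions and suitable strong Wolfe steps. With such steps and no bound on the level set, convergence can fail in three variables. The second algorithm is Nesterov's method with Beck–Teboulle backtracking, applied to convex functions with $L$-Lipschitz gradients. If the initial Lipschitz estimate exceeds $L/2$, the smallest squared gradient after $N$ iterations is $O(N^{-3})$ for a given initial distance and $O(1/N)$ for a given initial function gap. If the estimate is at most $L/2$, the exact worst-case orders over all dimensions become $N^{-2}$ and $1/\log N$. The function and gradient restart tests do not prevent this.

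**Keywords** Gradient methods · Nonmonotone algorithm · Estimate sequence · Backtracking · Worst-case complexity · Lower bounds

## 1 Introduction

This paper concerns the cost of finding a point with $\|\nabla f(x)\|\le\varepsilon$ for the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. A monotone Wolfe line search along gradient-related directions needs $O(L\Delta/\varepsilon^2)$ iterations, which is optimal in high dimension [4]. The standard nonmonotone line searches have the same order in $\varepsilon$ [6, 9].

Zhang [16] proposed a different nonmonotone method, called NASA. It accepts a Wolfe step when the step is compatible with Nesterov's estimate sequence [12], and takes a momentum step otherwise. The line search estimates $L$, and the sequence is restarted when nonconvexity is detected. Assuming a bounded level set, Zhang proved the optimal rate $O(1/k^2)$ for convex $f$, and $\liminf\|\nabla f(x_k)\|=0$ in general. Ghadimi, Lan and Zhang [8] later combined the optimal convex rate with an $O(\varepsilon^{-2})$ bound, without boundedness assumptions, but their methods enforce monotonicity. This leaves open whether the approximate sequence itself gives such guarantees.

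We show that it does not. If the level set has diameter at most $D$ and $\Delta\le D^2$, Zhang's $\liminf$ can be replaced by a limit, and $O(L^2\Delta D/\varepsilon^3)$ iterations suffice for small $\varepsilon$. For Armijo parameters $\delta\le1/30$, which include the value $10^{-4}$ used in [16], no further improvement is possible. The bound is attained in high dimension by admissible Wolfe steps whenever $L$ exceeds an absolute constant, and convergence can fail if the level set is unbounded.

A line search estimate of $L$ can be costly even for convex $f$, where no test for nonconvexity can help. Let $R$ be the initial distance to a minimizer. With a suitable fixed step of size at most $1/L$, Nesterov's method has smallest squared gradient $O(L^2R^2/N^3)$ [10, 11, 14], and Du [7] recently determined the exact worst case. These results concern steps chosen from a known $L$. For the backtracking version of Beck and Teboulle [3], we find a sharp threshold. If the initial step is less than $2/L$, the bounds $O(L^2R^2/N^3)$ and $O(L\Delta/N)$ hold. If it is at least $2/L$, the worst cases over all dimensions are $\Theta(L^2R^2/N^2)$ and $\Theta(L\Delta/\log N)$. Hence, when $R$ is unrestricted, the method can need $\exp(\Omega(L\Delta/\varepsilon^2))$ iterations on a convex function. The restart tests of O'Donoghue and Candès [13] stay inactive on our example. Other examples without gradient restarts are given in [2].

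Our constructions prescribe a run and then interpolate it, as in [5, 15]. Introducing one new coordinate per iteration is a classical device [12].

Section 2 states the two algorithms and Sect. 3 proves the upper bounds. Sections 4 and 5 contain the nonconvex and convex examples, and Sect. 6 concludes.

Throughout, $g(x)$ is the gradient written as a column, $g_k=g(x_k)$, $f_k=f(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

## 2 Algorithm description

NASA uses search directions of the following kind.

**Direction Assumption** For some constants $c_1,c_2>0$ and all $k$, $d_k^Tg_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$.

The algorithm maintains a quadratic $\phi_k(x)=\phi_k^*+\frac{\gamma_k}{2}\|x-v_k\|^2$. Given $h>0$, define $\alpha_k\in(0,1)$, $\gamma_{k+1}$ and $p_k$ by
$$\alpha_k^2=(1-\alpha_k)\gamma_kh,\qquad \gamma_{k+1}=(1-\alpha_k)\gamma_k,\qquad p_k=\alpha_k(v_k-x_k).\tag{2.1}$$
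Given also a point $u$, put
$$\phi_{k+1}(x)=(1-\alpha_k)\phi_k(x)+\alpha_k\big[f(u)+g(u)^T(x-u)\big].\tag{2.2}$$
Equivalently, $v_{k+1}=v_k-(h/\alpha_k)g(u)$ and
$$\phi_{k+1}^*=(1-\alpha_k)\phi_k^*+\alpha_k\big[f(u)+g(u)^T(v_k-u)\big]-\tfrac h2\|g(u)\|^2 .$$

To *record* a point means to make it $x_{\min}$ if its value is less than $f_{\min}=f(x_{\min})$. With $x_r$ the latest restart point, the two tests are
$$\phi_{k+1}^*\le(1-\gamma_{k+1})f_{\min}+\gamma_{k+1}\big(f(x_r)+\tfrac12\|x_{\min}-x_r\|^2\big),\tag{2.3}$$
$$b_k:=f_k-f(y_k)-g(y_k)^T(x_k-y_k)\ge0.\tag{2.4}$$

**Algorithm 2.1** (NASA [16])

*Step 0.* Choose $0<\delta<\sigma<1$ and $\rho>1$. Set $v_0=x_r=x_{\min}=x_0$, $\gamma_0=1$, $\phi_0^*=f_0$ and $k=0$.

*Step 1.* Stop if $\|g_k\|$ is small enough.

*Step 2.* Find $z_k=x_k+t_kd_k$, $t_k>0$, satisfying the Wolfe conditions
$$f(z_k)\le f_k+\delta t_kg_k^Td_k,\qquad g(z_k)^Td_k\ge\sigma g_k^Td_k.$$
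Record $z_k$ and set $\eta_k=(f_k-f(z_k))/\|g_k\|^2$. Compute (2.1)–(2.2) with $h=\eta_k$ and $u=x_k$.

*Step 3.* If (2.3) fails, go to Step 4. If $f(z_k)\le\phi^*_{k+1}$, take the *Wolfe step* $x_{k+1}=z_k$, increase $k$ and go to Step 1. Otherwise repeat the following for $h=\eta_k,\eta_k/\rho,\dots$ until $f(\bar x)\le\phi_{k+1}^*$:

- Compute (2.1), set $y_k=x_k+p_k$ and record $y_k$. If (2.4) fails, go to Step 4.
- Compute (2.2) with $u=y_k$, and set $\bar x=y_k-hg(y_k)$.

Record $\bar x$. If (2.3) fails, go to Step 4. Otherwise take the *momentum step* $x_{k+1}=\bar x$, increase $k$ and go to Step 1.

*Step 4.* Set $x_{k+1}=v_{k+1}=x_r=x_{\min}$, $\gamma_{k+1}=1$ and $\phi^*_{k+1}=f_{\min}$. Increase $k$ and go to Step 1.

An *epoch* begins at $x_0$ and after each restart. Put $\tau=\delta(1-\sigma)(c_1/c_2)^2$ and $\bar\tau=\min\{\tau,1/\rho\}$. For $f$ bounded below with $L$-Lipschitz gradient, we use three facts from [16, Sect. 2 and Lemmas 3.1–3.3].

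(I) After iteration $k$, both $f_{k+1}\le\phi_{k+1}^*$ and (2.3) hold.

(II) The loop in Step 3 is finite, and $\eta_k\ge\tau/L$.

(III) If the current epoch began at iteration $k-j$ with $j\ge1$, then $\gamma_k\le4L/(\bar\tau j^2)$.

By (II), the monotone algorithm that always takes $x_{k+1}=z_k$ needs at most $L\Delta/(\tau\varepsilon^2)$ iterations.

For the second algorithm, let
$$\lambda_0=0,\quad \lambda_{k+1}=\frac{1+\sqrt{1+4\lambda_k^2}}2,\qquad \beta_0=0,\quad\beta_k=\frac{\lambda_k-1}{\lambda_{k+1}}\quad(k\ge1).\tag{2.5}$$
Then $\lambda_{k+1}^2-\lambda_{k+1}=\lambda_k^2$ and $(k+2)/2\le\lambda_{k+1}\le k+1$.

**Algorithm 2.2** (Nesterov's method with backtracking [3])

Choose $x_{-1}=x_0$, $h_{-1}>0$ and $\rho>1$. For $k\ge0$ set
$$s_k=x_k-x_{k-1},\qquad y_k=x_k+\beta_ks_k,\qquad x_{k+1}=y_k-h_kg(y_k),$$
where $h_k$ is the first of $h_{k-1},h_{k-1}/\rho,\dots$ for which
$$T_k:=f(y_k)-f_{k+1}-\tfrac{h_k}2\|g(y_k)\|^2\ge0.\tag{2.6}$$

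## 3 Global convergence

**Assumption 1** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2** The set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.

Let $N_\varepsilon$ be the first $k$ with $\|g_k\|\le\varepsilon$.

**Theorem 3.1** *Under Assumptions 1–2 and the Direction Assumption, NASA satisfies*
$$N_\varepsilon\le\frac{L\Delta}{\tau\varepsilon^2}\left(3+\frac{2L}{\varepsilon}\sqrt{\frac{2\Delta+D^2}{\tau\bar\tau}}\right).\tag{3.1}$$
*Moreover, $\|g_k\|\to0$ along every infinite run.*

*Proof* Let $f^k_{\min}$ be the value of $f_{\min}$ at the start of iteration $k$, and let $Q=\Delta+D^2/2$. By (I) and (II),
$$f_k\le f_{\min}^k+\gamma_kQ,\qquad f^{k+1}_{\min}\le f_k-\tfrac\tau L\|g_k\|^2.\tag{3.2}$$
Put $P=L\Delta/(\tau\varepsilon^2)$ and $J=(L/\varepsilon)\sqrt{8Q/(\tau\bar\tau)}$, and consider the iterations $k<N_\varepsilon$. The first iteration of an epoch has $f_k=f_{\min}^k$, so it lowers $f_{\min}$ by at least $\tau\varepsilon^2/L$. Hence there are at most $P$ epochs.

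Once an epoch has lasted $J$ iterations, (III) gives $\gamma_kQ\le\tau\varepsilon^2/(2L)$. Each further iteration of that epoch lowers $f_{\min}$ by at least $\tau\varepsilon^2/(2L)$, so there are at most $2P$ such iterations in total. Thus $N_\varepsilon\le P(J+1)+2P$, which is (3.1).

Now let $f_\infty=\lim f^k_{\min}$. Every iterate is recorded, so $f_k\ge f_\infty$. By (3.2) it suffices to prove $f_k\to f_\infty$. With finitely many restarts this follows from (III) and (3.2). Suppose there are infinitely many, so that $f(x_r)\to f_\infty$.

Put $H_k=\phi_k(x_k)-f_\infty\ge f_k-f_\infty$. In an iteration without restart, (2.2), (2.4) and (I) give $\phi_{k+1}(x_k)\le\phi_k(x_k)$. A momentum step has $x_{k+1}=(1-\alpha_k)x_k+\alpha_kv_{k+1}$, so $H_{k+1}\le H_k$. A Wolfe step has $\|x_{k+1}-x_k\|\le\mu\eta_k\|g_k\|$ with $\mu=c_2/(\delta c_1)$, and therefore
$$\gamma_{k+1}\|x_{k+1}-x_k\|^2\le\mu^2\alpha_k^2(f_k-f_{k+1})\le\mu^2\alpha_k^2H_k .$$
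Since $\phi^*_{k+1}\ge f_\infty$, the function $\sqrt{\phi_{k+1}-f_\infty}$ is $\sqrt{\gamma_{k+1}}$-Lipschitz. In both cases, then,
$$\sqrt{H_{k+1}}\le(1+\mu\alpha_k)\sqrt{H_k}\le(1-\alpha_k)^{-\mu}\sqrt{H_k}.$$
Multiplying over the epoch gives $f_k-f_\infty\le\gamma_k^{-2\mu}(f(x_r)-f_\infty)$. Fix $\bar\gamma>0$. Using this bound when $\gamma_k\ge\bar\gamma$, and (3.2) otherwise, we get $\limsup(f_k-f_\infty)\le\bar\gamma Q$. Let $\bar\gamma\to0$. ∎

For convex $f$ with $L$-Lipschitz gradient we use the inequality [12, Theorem 2.1.5]
$$f(x)\ge f(y)+g(y)^T(x-y)+\tfrac1{2L}\|g(x)-g(y)\|^2.\tag{3.3}$$

**Theorem 3.2** *Let $f$ be convex, satisfy Assumption 1, and have a minimizer $x^*$ with $\|x_0-x^*\|\le R$. Put $q=Lh_{-1}$. There is $C=C(q,\rho)$ such that, for $N\ge2$, Algorithm 2.2 satisfies*
$$\min_{k\le N}\|g(y_k)\|^2\le C\begin{cases}\min\{L\Delta/N,\ L^2R^2/N^3\},&q<2,\\ \min\{L\Delta/\log N,\ L^2R^2/N^2\},&q\ge2.\end{cases}$$

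*Proof* The steps are nonincreasing, and $\min\{q,1/\rho\}\le Lh_k\le q$. Define $b_k$ as in (2.4). By (3.3), $\|g(y_k)-g_k\|^2\le2Lb_k$. Expanding $s_{k+1}=\beta_ks_k-h_kg(y_k)$ gives
$$h_k(f_{k+1}-f_k)+\tfrac12\|s_{k+1}\|^2-\tfrac12\beta_k^2\|s_k\|^2=-h_k(b_k+T_k).$$
With $f^*=f(x^*)$, summing the decreases of $h_{k-1}(f_k-f^*)+\frac12\|s_k\|^2$ yields
$$\sum_k\Big[h_k(b_k+T_k)+\tfrac12(1-\beta_k^2)\|s_k\|^2\Big]\le h_{-1}\Delta.\tag{3.4}$$

Next we use the potential of [3], keeping its residuals. The points $v_k=x_{k-1}+\lambda_ks_k$ satisfy
$$v_{k+1}=v_k-\lambda_{k+1}h_kg(y_k),\qquad \lambda_{k+1}(v_k-x^*)=\lambda_{k+1}(y_k-x^*)+\lambda_k^2(y_k-x_k).$$
Expand $\|v_{k+1}-x^*\|^2$ and use $g(y_k)^T(y_k-x^*)\ge f(y_k)-f^*$. This shows that $h_{k-1}\lambda_k^2(f_k-f^*)+\frac12\|v_k-x^*\|^2$ decreases by at least $h_k(\lambda_k^2b_k+\lambda_{k+1}^2T_k)$. Hence, for all $N$,
$$h_{N-1}\lambda_N^2(f_N-f^*)+\sum_{k<N}h_k(\lambda_k^2b_k+\lambda_{k+1}^2T_k)\le\tfrac12R^2.\tag{3.5}$$

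Since $1-\beta_k^2\ge1/(k+1)$ and $h_k\|g(y_k)\|\le\|s_k\|+\|s_{k+1}\|$, (3.4) gives $\sum_k\|g(y_k)\|^2/(k+2)=O(L\Delta)$. By (3.5),
$$\|g(y_N)\|\le\sqrt{2L(f_N-f^*)}+\sqrt{2Lb_N}=O(LR/N).$$
This proves the second case.

Let $q<2$ and $\bar q=\max\{q,1\}$. Apply (3.3), with Lipschitz constant $\bar q/h_k$, to $y_k$ and $x_{k+1}$ in both orders. With $w=g_{k+1}-g(y_k)$, this gives
$$\|g_{k+1}\|^2-(1-1/\bar q)\|w\|^2\le 2T_k/h_k\le\|g(y_k)\|^2-\|w\|^2/\bar q .$$
As $T_k\ge0$, we obtain $\|g_{k+1}\|^2\le(\bar q-1)\|g(y_k)\|^2+2T_k/h_k$. Therefore
$$\|g(y_{k+1})\|\le\kappa\|g(y_k)\|+\xi_{k+1},\qquad \kappa=\sqrt{\bar q-1}<1,\quad \xi_{k+1}=\sqrt{2T_k/h_k}+\sqrt{2Lb_{k+1}}.$$
With $\xi_0=\|g_0\|$, it follows that $\|g(y_k)\|\le\sum_{i\le k}\kappa^{k-i}\xi_i$. By (3.4), (3.5) and $\xi_0^2\le\min\{2L\Delta,L^2R^2\}$,
$$\sum_i\xi_i^2=O(L\Delta),\qquad\sum_i(i+1)^2\xi_i^2=O(L^2R^2).$$
Since $k+1\le(k-i+1)(i+1)$, Young's convolution inequality gives the same two bounds for the sequence $\|g(y_k)\|$. They imply the first case. ∎

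## 4 Nonconvex examples

We construct a run of NASA in which Wolfe steps and momentum steps eventually alternate. Each momentum step gives back the decrease made by the preceding Wolfe step. Meanwhile $x_{\min}$ moves away from $x_r$ fast enough that (2.3) keeps holding. The following lemma turns such a run into a function.

**Lemma 4.1** *Let the points of $W\subset\mathbb R^n$ have mutual distances at least $1/2$, and let $\nabla F_0$ be $C_0$-Lipschitz. Suppose the data $F_w,G_w$ satisfy $|F_w-F_0(w)|\le C_0$ and $\|G_w-\nabla F_0(w)\|\le C_0$ for $w\in W$. Then there is a function $F$ that equals*
$$P_w(x)=F_w+G_w^T(x-w)+\|x-w\|^2$$
*near each $w$, has $C$-Lipschitz gradient, and satisfies $|F-F_0|\le C$. The constant $C$ depends only on $C_0$. If $F_0$ is $C^\infty$, so is $F$.*

*Proof* Fix a smooth $\zeta$ that equals $1$ near $0$ and vanishes on $[1/25,\infty)$, and put
$$F(x)=F_0(x)+\sum_{w\in W}\zeta(\|x-w\|^2)\,(P_w(x)-F_0(x)).$$
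The summands have separated supports. On each support, $P_w-F_0$, its gradient, and the Lipschitz constant of its gradient are bounded in terms of $C_0$. The product rule gives the claim. ∎

In the next two theorems $d_k=-g_k$ and the stepsize $t_k$ is constant. Each $z_k$ in the constructed runs is a strict local minimizer of $f$ on the search line, so the strong Wolfe curvature condition holds for every $\sigma$.

**Theorem 4.2** *Let $\delta\le1/30$. There are a bounded $C^\infty$ function on $\mathbb R^3$ with Lipschitz gradient and an infinite run of NASA, without restarts, in which the gradient has norm at least $1$ at all the points $x_k,y_k,z_k$ generated.*

*Proof* We take $f=F/\theta^2$ with $\theta>0$ sufficiently small, and write $G=\nabla F$, $\Phi_k=\theta^2\phi_k^*$ and $B_k=\theta^2b_k$. All $O(\cdot)$ constants in this proof are absolute.

*The recurrences.* We shall have
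$$z_k=x_k-30\,G(x_k),\qquad F(z_k)=F(x_k)-\|G(x_k)\|^2.\tag{4.1}$$
Thus $t_k=30\theta^2$ and $\eta_k=\theta^2$, and the Armijo condition holds. The value $h=\theta^2$ will never be reduced. With $\alpha_{-1}=\theta$, (2.1) becomes
$$\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2,\qquad\gamma_{k+1}=\alpha_k^2/\theta^2.$$
So $\alpha_k$ decreases strictly and $\alpha_{k\pm1}=\alpha_k+O(\alpha_k^2)$. Also $\alpha_k\ge(1-\alpha_k)\alpha_{k-1}$, which gives
$$1/\alpha_k\le1/\theta+k+1.\tag{4.2}$$
A momentum step satisfies, with $G=G(y_k)$,
$$\begin{aligned}\Phi_{k+1}&=(1-\alpha_k)\Phi_k+\alpha_k(F(x_k)-B_k)+\tfrac12\|p_k\|^2-\tfrac12\|p_k-G\|^2,\\ p_{k+1}&=\sqrt{1-\alpha_{k+1}}\,\big(p_k-G-\alpha_k(x_{k+1}-x_k)\big).\end{aligned}\tag{4.3}$$
A Wolfe step satisfies the same formulas with $G=G(x_k)$ and $B_k=0$. We write $\bar\Phi_{k+1}$ for this second version of $\Phi_{k+1}$, which is the one computed in Step 2.

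*The data.* Start from $x_0=0$ with $F(x_0)=0$. The momentum steps will be the iterations with even $k\ge4$. At the other iterations $x_{k+1}=z_k$. Prescribe $G(x_k)$ as in the table below, and let $S=(-2,3,0)$. For even $k\ge4$ prescribe
$$G(z_k)=-e_1,\qquad G(y_k)=p_k-S,\qquad F(y_k)=F(x_k)-B_k+G(y_k)^Tp_k,$$
so that $x_{k+1}=x_k+S$, and prescribe $F(x_{k+1})=\Phi_{k+1}-\frac12$. Take $B_4=2$ and put $E=\Phi_5$. For even $k\ge6$, choose $B_k$ so that $\Phi_{k+1}=E$.

We must check that this choice passes (2.4). Let $k\ge5$ be odd and $a=\alpha_k$. Then $\Phi_k=E$, $F(x_k)=E-\frac12$, $G(x_k)=-e_1$ and $F(x_{k+1})=E-\frac32$. Up to errors $O(a^2)$, (4.3) gives successively
$$p_k=(1-\tfrac32a)S,\qquad \Phi_{k+1}=E+\tfrac32-\tfrac72a,$$
$$p_{k+1}=\sqrt{1-a}\,(-1-27a,\ 3-\tfrac92a,\ 0),\qquad\|p_{k+1}\|^2=10+17a.$$
Since $\|S\|^2=13$,
$$\begin{aligned}\Phi_{k+2}-E&=(1-a)(\tfrac32-\tfrac72a)-\tfrac32a-\alpha_{k+1}B_{k+1}+\tfrac12(10+17a-13)+O(a^2)\\&=2a-\alpha_{k+1}B_{k+1}+O(a^2).\end{aligned}$$
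Hence $B_{k+1}=2+O(\theta)>0$.

Formulas (4.1) and (4.3) now give the following table. The columns for $x_k$ and $G(x_k)$ are exact, and the others hold up to $O(\theta)$. The errors do not accumulate, because $\Phi_k=E$ and $p_k=\sqrt{1-\alpha_k}(1-\alpha_{k-1})S$ exactly for odd $k\ge5$.

| $k$ | $x_k$ | $G(x_k)$ | $F(x_k)$ | $\Phi_k$ | $p_k$ | $F(z_k)$ | $\bar\Phi_{k+1}$ |
|---|---|---|---|---|---|---|---|
| 0 | $(0,0,0)$ | $-e_3$ | $0$ | $0$ | $(0,0,0)$ | $-1$ | $-0.5$ |
| 1 | $(0,0,30)$ | $-e_1$ | $-1$ | $-0.5$ | $(0,0,1)$ | $-2$ | $-1$ |
| 2 | $(30,0,30)$ | $-2e_3$ | $-2$ | $-1$ | $(1,0,1)$ | $-6$ | $-5$ |
| 3 | $(30,0,90)$ | $-e_1$ | $-6$ | $-5$ | $(1,0,3)$ | $-7$ | $-6.5$ |
| 4 | $(60,0,90)$ | $-e_3$ | $-7$ | $-6.5$ | $(2,0,3)$ | $-8$ | $-10$ |
| odd $\ge5$ | $x_{k-1}+S$ | $-e_1$ | $-7$ | $-6.5$ | $(-2,3,0)$ | $-8$ | $-5$ |
| even $\ge6$ | $x_{k-1}+30e_1$ | $-(3-\alpha_k)e_2$ | $-8$ | $-5$ | $(-1,3,0)$ | $-17$ | $-18.5$ |

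Up to $O(\theta)$ we also have $F(y_4)=8$ and $G(y_4)=(4,-3,3)$, while $F(y_k)=-11$ and $G(y_k)=e_1$ for even $k\ge6$.

*The tests.* The last two columns show that $z_k$ is rejected exactly for even $k\ge4$. In those iterations (2.4) holds, and the loop ends at its first pass because $F(x_{k+1})<\Phi_{k+1}$. It remains to check (2.3), which says that both $\bar\Phi_{k+1}$ and $\Phi_{k+1}$ are at most
$$(1-\gamma_{k+1})F(x_{\min})+\tfrac12\alpha_k^2\|x_{\min}\|^2.\tag{4.4}$$
For $k\le5$ the quantity (4.4) is $O(\theta)$, and the test holds.

For even $l\ge6$ the values $F(z_l)=E-\frac32-(3-\alpha_l)^2$ decrease strictly, exceed $-18$, and lie below all the other prescribed values. So for $k\ge6$ we have $x_{\min}=z_l$, where $l$ is the largest even number not exceeding $k$. The first coordinate of this point is $14l+4\ge11(k+1)$.

Put $u=1-\alpha_k/\theta$. Then $\gamma_{k+1}=(1-u)^2$, and (4.2) gives $(k+1)\alpha_k\ge u$. Therefore (4.4) is at least
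$$-18(2u-u^2)+60u^2\ge-\tfrac{324}{78}>-4.2 .$$
Both $\bar\Phi_{k+1}$ and $\Phi_{k+1}$ are at most $-5+O(\theta)$, so the test holds.

*The function.* We have $z_4=(60,0,120)$ and $y_4=(62,0,93)+O(\theta)$. For even $k\ge4$, $x_{k+2}=x_k+(28,3,0)$. For even $k\ge6$, the points $x_{k+1},y_k,z_k$ differ from $x_k$ by $(-2,3,0)$, $(-1,3,0)$ and $(0,90,0)$, up to $O(\theta)$. Thus, apart from the intended identities $z_k=x_{k+1}$, the prescribed points are at least $1/2$ apart.

The prescribed values and gradients are bounded, so Lemma 4.1 applies with $F_0=0$. In every row $G(z_k)^TG(x_k)=0$, so $z_k$ is a strict local minimizer on the search line. Finally, all prescribed gradients have $\|G\|\ge1/2$, so $\|g\|\ge1/(2\theta^2)\ge1$. ∎

Thus Assumption 2 cannot be removed from [16, Theorem 3.4]. To obtain a bounded level set, we cut this run after $K$ iterations and repeat it back and forth.

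**Theorem 4.3** *There are absolute constants $L_0,c>0$ with the following property. Let $\delta\le1/30$, $L\ge L_0$, $0<\Delta\le D^2$ and $0<\varepsilon^2\le cL\Delta$. Then there are a function satisfying Assumptions 1–2, in dimension $O(L\Delta/\varepsilon^2)$, and a run of NASA with*
$$N_\varepsilon\ge c\,L^2\Delta D/\varepsilon^3 .$$

*Proof* Let $K\ge6$ be even and $M\ge1$. Keep the preceding data through iteration $K$, but set $B_K=-1$ and discard the former $x_{K+1}$. Then $F(y_K)=-8+O(\theta)>F(z_K)$ and (2.4) fails. NASA therefore restarts at $z_K$.

Let $\mathbb R^{M+3}$ have the orthonormal basis $e_1,e_2,n_1,\dots,n_{M+1}$. Let $I_m$ be the linear isometry sending $(e_1,e_2,e_3)$ to $((-1)^me_1,(-1)^me_2,n_m)$. Put $o_1=0$ and $o_{m+1}=o_m+I_mz_K$. For $1\le m\le M$ and each point $w$ of the truncated run, prescribe at $o_m+I_mw$ the value $(m-1)F(z_K)+F(w)$ and the gradient $I_mG(w)$.

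The one exception is the gradient at $o_{m+1}$, which we take to be $-n_{m+1}$. This is the gradient required at the start of the next copy, and it is orthogonal to the last search direction of the current copy. Hence the data describe $M$ consecutive epochs of $K+1$ iterations each.

At every point of copy $m$ other than $o_m$, the coordinate along $n_l$ is $90$ for $l<m$, at least $30$ for $l=m$, and $0$ for $l>m$. So the points remain $1/2$-separated. Because the signs alternate, they lie in a ball $\mathcal B$ about $0$ of radius $O(K+\sqrt M)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[29,\infty)$. Put
$$F_0(x)=F(z_K)\sum_{m=1}^M\chi(n_m^Tx)+\tfrac12\operatorname{dist}(x,\mathcal B)^2 .$$
The sum is separable, so $\nabla F_0$ has an absolute Lipschitz constant. At the data points $\nabla F_0=0$, and $F_0$ differs from the prescribed value by $O(1)$. Lemma 4.1 gives an interpolant $\tilde F$ with $\tilde F(0)=0$ and
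$$\tilde F(x)\ge-18M-O(1)+\tfrac12\operatorname{dist}(x,\mathcal B)^2.$$
So there is an absolute $C\ge1$ such that $\nabla\tilde F$ is $C$-Lipschitz, the initial gap is at most $CM$, and the level set has diameter at most $C(K+\sqrt M)$.

Choose $\theta^2=C/L$, which is small enough when $L_0\ge1$ is large. Let $\omega=4\varepsilon\theta^2$ and $f(x)=\omega^2\theta^{-2}\tilde F(x/\omega)$. The factor $\omega$ rescales points by $\omega$ and values by $\omega^2$. It changes neither $t_k,\eta_k,\alpha_k,\gamma_k$ nor the outcome of any test.

The gradient of $f$ is $L$-Lipschitz and has norm at least $2\varepsilon$ at all the data points. The initial gap is at most $16C^2M\varepsilon^2/L$, and the diameter is at most $4C^2(K+\sqrt M)\varepsilon/L$. Take
$$M=\left\lfloor \frac{L\Delta}{64C^4\varepsilon^2}\right\rfloor,\qquad K=2\left\lfloor\frac{LD}{16C^2\varepsilon}\right\rfloor .$$
Since $\Delta\le LD^2$, Assumptions 1–2 hold, and $M\ge1$, $K\ge6$ when $c$ is small. Finally, $N_\varepsilon\ge M(K+1)$. ∎

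In the range of Theorem 4.3, this matches (3.1) in each of $L$, $\Delta$, $D$ and $\varepsilon$.

## 5 Convex examples

We now consider Algorithm 2.2 with any momentum sequence satisfying
$$0=\beta_0\le\beta_1\le\dots<1,\qquad k(1-\beta_k)\to r\in(0,\infty).\tag{5.1}$$
The sequence (2.5) qualifies with $r=3$, since $\beta_k^2=(1-1/\lambda_k)^2(1-1/\lambda_{k+1})$ for $k\ge1$ and $\lambda_{k+1}-\lambda_k\to1/2$.

We construct a run with $h_k=1$ and $L=2$. Let $e,e_0,e_1,\dots$ be orthonormal. The coordinate along $e_k$ is set in motion at iteration $k$ and stopped at iteration $k+2$. This keeps the gradient large while the value changes by only $O(1/k)$. A drift along $e$ makes the data convex.

Terms with negative indices are zero. For $k\ge0$ define
$$\pi_k=\beta_k^2\beta_{k-1}^2,\qquad a_k=\sqrt{3-2\pi_k},\qquad\bar a_k=\beta_k\beta_{k-1}a_{k-2},$$
$$Q_k=a_k^2+\bar a_k^2,\qquad\nu_k=\tfrac12(a_k^2-\bar a_k^2).$$
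For a constant $U$ to be chosen, put $m_k=U/(k+1)$, $u_0=0$ and $u_{k+1}=\beta_ku_k+m_k$. Starting from $x_0=0$ and $f_0=0$, prescribe
$$\begin{aligned}x_{k+1}&=x_k+u_{k+1}e+a_ke_k+\beta_ka_{k-1}e_{k-1},\\ g_k&=-m_ke+w_k,\qquad w_k=\bar a_ke_{k-2}-a_ke_k,\\ f_{k+1}&=f_k-m_ku_{k+1}+\tfrac12(m_k^2-m_{k+1}^2)-\nu_k .\end{aligned}\tag{5.2}$$
The extrapolated points then satisfy
$$y_k=x_k+\beta_ku_ke+\beta_ka_{k-1}e_{k-1}+\bar a_ke_{k-2},\qquad x_{k+1}=y_k-g_k.\tag{5.3}$$
Our function will agree to first order with $\ell_k(x)=f_k+g_k^T(x-x_k)$ at both $x_k$ and $y_k$. Direct substitution gives
$$\ell_k(y_k)-f_{k+1}-\tfrac12\|g_k\|^2=\tfrac12m_{k+1}^2>0.\tag{5.4}$$

**Lemma 5.1** *Suppose (5.1) holds. If $U$ is large enough, depending only on $\{\beta_k\}$, then $u_k$ is bounded, $0<f_k-f_{k+1}=O(1/(k+1))$, and*
$$\ell_j(x)-\ell_k(x)\ge\tfrac14\|g_j-g_k\|^2\qquad\text{for all }j,k\text{ and }x\in\{x_j,y_j\}.\tag{5.5}$$

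*Proof* By (5.1), up to errors $o(1/k)$,
$$a_k^2=1+\frac{8r}k,\qquad\bar a_k^2=1+\frac{4r}k,\qquad\nu_k=\frac{2r}k,\qquad\beta_{k+1}\beta_k^2a_{k-1}^2=1+\frac{5r}k .$$
For $k\ge2$, monotonicity gives $Q_{k+1}-Q_k\le(a_{k-1}^2-2)(\pi_{k+1}-\pi_k)$. Hence, for large $k$,
$$\nu_k>0,\qquad Q_{k+1}\le Q_k,\qquad\beta_{k+1}\beta_k^2a_{k-1}^2\ge\bar a_k^2.\tag{5.6}$$

Choose $C_1\ge1$ such that $|\nu_k|\le C_1/(k+1)$ and $1/C_1\le(k+1)(1-\beta_k)\le C_1$ for all $k$. Since $u_1=U$, and $u_{k+1}$ is a convex combination of $u_k$ and $m_k/(1-\beta_k)$, we have $U/C_1\le u_{k+1}\le C_1U$. Also $u_{k+1}\ge m_k$, so
$$\tfrac12m_ku_{k+1}-|\nu_k|\le f_k-f_{k+1}\le m_ku_{k+1}+|\nu_k|.$$
This proves the first two claims when $U^2>2C_1^2$.

For (5.5), let $j\ne k$ and write $\ell_j(x)-\ell_k(x)=A+B$. Here $A$ collects the terms involving $m_i$ and $u_i$, and $B$ collects the others. Put $\Sigma=\sum_{k<i<j}|\nu_i|$, which is zero unless $j\ge k+2$.

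*The drift terms.* If $k<j$, then at $x_j$
$$A=\sum_{k<i<j}(m_k-m_i)u_{i+1}+\tfrac12(m_k^2-m_j^2),$$
and passing to $y_j$ adds $(m_k-m_j)\beta_ju_j\ge0$. If $k>j$, then at $x_j$
$$A=\sum_{j\le i<k}(m_i-m_k)u_{i+1}-\tfrac12(m_j^2-m_k^2),$$
and passing to $y_j$ subtracts $(m_j-m_k)\beta_ju_j$. In this second case, keeping only the term $i=j$ shows that $A\ge\frac12(m_j-m_k)^2$ at both points.

For $i>k$,
$$(m_k-m_i)u_{i+1}-|\nu_i|\ge\frac1{i+1}\left(\frac{U^2(i-k)}{C_1(k+1)}-C_1\right).$$
At most $C_1^2(k+1)/U^2$ of these terms are negative, and each is at least $-C_1/(k+1)$. Thus any sum of them is at least $-1/4$ if $U^2\ge4C_1^3$. In all cases, therefore,
$$A-\Sigma\ge\tfrac12(m_j-m_k)^2-\begin{cases}0,&|j-k|=1,\\ 1/4,&|j-k|\ge2.\end{cases}\tag{5.7}$$

*The remaining terms.* The coordinate of $x_j$ along $e_i$ is $0$ for $j\le i$, $a_i$ for $j=i+1$, and $(1+\beta_{i+1})a_i$ for $j\ge i+2$. So at $x_j$,
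$$B=\begin{cases}\frac12Q_k,&j=k+1,\\ \frac12Q_k+\beta_{k+1}a_k^2-\sum_{k<i<j}\nu_i,&j\ge k+2,\\ \nu_j+\beta_{j+1}\beta_j^2a_{j-1}^2,&k=j+1,\\ \sum_{j\le i<k}\nu_i+(1+\beta_{k-1})\bar a_ka_{k-2},&k\ge j+2.\end{cases}$$
Passing to $y_j$ adds $\bar a_j^2-w_k^T(y_j-x_j)$. By (5.3), this is nonnegative unless $k=j+1$. In that case the value at $y_j$ is $B=\nu_j+\bar a_j^2=\frac12Q_j$.

Let $i=\min\{j,k\}$. If $|j-k|=1$ and $i$ is large, (5.6) gives
$$B\ge\tfrac12Q_i\ge\tfrac14(Q_j+Q_k)=\tfrac14\|w_j-w_k\|^2.$$
If $|j-k|\ge2$, then $B+\Sigma\ge2-o(1)$ and $\|w_j-w_k\|^2\le6+o(1)$, uniformly as $i\to\infty$. Moreover, $a_k$ and $\bar a_k$ are bounded, and only finitely many $\nu_k$ are negative. Consequently there are $k_0\ge1$ and $C_2$, independent of $U$, such that
$$B+\Sigma-\tfrac14\|w_j-w_k\|^2\ge\begin{cases}0,&i\ge k_0,\ |j-k|=1,\\ 1/4,&i\ge k_0,\ |j-k|\ge2,\\ -C_2,&i<k_0.\end{cases}\tag{5.8}$$

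Add (5.7) and (5.8), and note that $\|g_j-g_k\|^2=(m_j-m_k)^2+\|w_j-w_k\|^2$. This proves (5.5) for $i\ge k_0$. For $i<k_0$ we have $|m_j-m_k|\ge U/(k_0(k_0+1))$, so the unused term $\frac14(m_j-m_k)^2$ exceeds $C_2+\frac14$ when $U$ is large. ∎

We use the following interpolation theorem [1, 15]. Finitely many points, values and gradients that satisfy (3.3) for every ordered pair are interpolated by a convex function with $L$-Lipschitz gradient. By [1], one interpolant is the convex envelope of the minimum of the quadratics $f(y)+g(y)^T(x-y)+\frac L2\|x-y\|^2$ over the data points $y$. This interpolant is coercive.

**Theorem 5.2** *Suppose (5.1) holds and $q=Lh_{-1}\ge2$. There is $c>0$, depending only on $q$ and $\{\beta_k\}$, with the following property. For every $N\ge2$ there is a coercive convex $f$ on $\mathbb R^{N+2}$, with $L$-Lipschitz gradient and a minimizer $x^*$, on which Algorithm 2.2 satisfies*
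$$\|g(x_k)\|^2=\|g(y_k)\|^2\ge c\max\left\{\frac{L(f(x_0)-f(x^*))}{\log N},\ \frac{L^2\|x_0-x^*\|^2}{N^2}\right\}>0\tag{5.9}$$
*for all $k\le N$. Moreover, for $k<N$,*
$$h_k=h_{-1},\qquad f(x_{k+1})<f(x_k),\qquad g(y_k)^T(x_{k+1}-x_k)<0.\tag{5.10}$$

*Proof* First let $h_{-1}=1$ and $L=2$. For $k\le N$, assign to $x_k$ and $y_k$ the value and gradient of $\ell_k$. Put $\Gamma=U^2+6\ge\|g_k\|^2$, and add the data
$$x^*=x_{N+1}+\frac{\Gamma}{2m_N}e,\qquad f^*=f_{N+1}-\frac\Gamma4,\qquad g(x^*)=0 .$$
Lemma 5.1 gives (3.3) for pairs not involving $x^*$. By Lemma 5.1 and (5.4), all other assigned values are at least $f_{N+1}\ge f^*+\frac14\|g_k\|^2$. In the opposite order, (5.5) and $m_k\ge m_N$ give
$$\ell_k(x^*)\le\ell_k(x_{N+1})-\tfrac12\Gamma\le f_{N+1}-\tfrac12\Gamma\le f^*-\tfrac14\|g_k\|^2.$$
Hence the data have a coercive convex interpolant with $2$-Lipschitz gradient on the span of $e,e_0,\dots,e_N$.

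By (5.3) and (5.4), Algorithm 2.2 accepts the unit step for every $k<N$ and generates the prescribed points. The values decrease by Lemma 5.1, and $g_k^T(x_{k+1}-x_k)=-m_ku_{k+1}-a_k^2<0$. This proves (5.10).

We have $\|g_k\|\ge a_k\ge1$. Lemma 5.1 gives $f_0-f^*=O(\log N)$, and $\|x^*\|=O(N)$ because the steps are bounded. This proves (5.9). For general $h_{-1}$, divide $f$ by $h_{-1}$. The iterates are unchanged, and the gradient has Lipschitz constant $2/h_{-1}\le L$. ∎

Thus both bounds in the second case of Theorem 3.2 are sharp. Rescale the example by $f\mapsto\omega^2f(\cdot/\omega)$ so that the lower bound on its gradient norms becomes $2\varepsilon$. Its initial gap is then $O(\varepsilon^2\log N/L)$. So, for $q\ge2$ and large $L\Delta/\varepsilon^2$, Algorithm 2.2 needs $\exp(\Theta(L\Delta/\varepsilon^2))$ iterations in the worst case over convex functions that have a minimizer and satisfy Assumption 1. In these examples the dimension and the distance to $x^*$ are also exponentially large.

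By (5.10), neither the function test nor the gradient test of [13] causes a restart during these iterations. Since $f$ is convex, neither does any test that reacts only to evidence of nonconvexity.

## 6 Conclusion

The nonconvex convergence theorem of [16] can be strengthened to convergence of the whole gradient sequence and an $O(\varepsilon^{-3})$ bound. For $\delta\le1/30$, and with all Wolfe steps allowed, the exponent cannot be lowered and the bounded level set cannot be dropped. For Nesterov's method with nonincreasing backtracking steps on convex functions, the fixed-step gradient bounds hold uniformly in the dimension exactly when the initial step is less than $2/L$.

The lower bounds do not cover NASA with $\delta>1/30$ or with the particular conjugate gradient directions tested in [16]. Nor do they cover variants of Algorithm 2.2 in which the step may increase.
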